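# Twin Equiangular Tight Frames with Asymptotically Maximal Cosine Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equiangular tight frame (ETF) is an optimal packing of lines, whereas the cosine measure is a covering quantity. Forstater and Strohmer showed by an example in $\mathbb R^3$ that an ETF together with its negatives, a twin ETF, need not maximize the cosine measure. We determine how good and how bad twin ETFs can be asymptotically. Along a sequence of sizes with $m/n\to\infty$, we prove that there are real ETFs of $m$ vectors in $\mathbb R^n$ whose twins have cosine measure $(1+o(1))\sqrt{2\log(m/n)/n}$. This is asymptotically maximal among all sets of $2m$ vectors. Other ETFs of the same sizes give $(1+o(1))/\sqrt n$, which is asymptotically minimal among twins of unit norm tight frames.

## 1 Introduction

There are two natural ways to ask that unit vectors be well spread. One can require that no two be close to each other, which leads to coherence and to equiangular tight frames. One can also require that every direction be close to one of them, which leads to the cosine measure used in derivative-free optimization.

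Forstater and Strohmer [1, Section 4] considered the conjecture that twin ETFs maximize the cosine measure, and refuted it with eight vectors in $\mathbb R^3$. They also showed that Gaussian frames have cosine measure $(1+o(1))\sqrt{2\log(m/n)/n}$ with high probability when $m/n\to\infty$ and $\log m=o(n)$. This leaves two questions. How badly can the conjecture fail? And can an object as rigid as an ETF ever cover as well as a Gaussian frame?

We answer both. For every sufficiently large prime power $q\equiv1\pmod 4$ we obtain two real $n\times m$ ETFs, $F$ and $F_0$, of redundancy $\alpha=m/n\in(q+1,q+2)$, with

$$n\operatorname{cm}([F,-F])^2\ge 2\log\alpha-1000\log\log\alpha,\qquad n\operatorname{cm}([F_0,-F_0])^2\le 1+3/q .$$

Every set of $2m$ vectors has $n\operatorname{cm}^2\le2\log\alpha+O(1)$, and every twin unit norm tight frame has $n\operatorname{cm}^2\ge1$. So both extremes occur asymptotically, at the same sizes. The proof for $F$ is probabilistic, and we do not claim that its twin is an exact maximizer.

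Section 2 collects background and earlier work. Section 3 builds Steiner systems of suitable sizes, and Section 4 constructs $F_0$. Section 5 proves the main result, the existence of $F$. Two technical lemmas are proved in the appendices.

## 2 Mathematical Background

Logarithms are natural, $C$ and $c$ are positive absolute constants, and $\operatorname{avg}$ is a uniform average.

### 2.1 Frames and Cosine Measure

Unit vectors $F=[f_1,\dots,f_m]$ in $\mathbb R^n$ form a *tight frame* if $FF^\top=(m/n)I$. They form an *ETF* if, in addition, $|\langle f_i,f_j\rangle|$ is the same for all $i\ne j$. The *twin* of $F$ is $[F,-F]$.

**Definition 2.1 (Cosine measure).** For a finite set $X$ of unit vectors, $\operatorname{cm}(X)=\min_{\|x\|=1}\max_{f\in X}\langle f,x\rangle$.

For a unit norm tight frame, $\operatorname{avg}_i\langle f_i,x\rangle^2=\|x\|^2/n$. Hence

$$n\operatorname{cm}([F,-F])^2\ge1. \tag{1}$$

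In the other direction there is a universal bound.

**Theorem 2.2 (Jones and McPartlon [2, Theorem 5]).** Every set $X$ of $M\ge16n$ unit vectors in $\mathbb R^n$ satisfies $n\operatorname{cm}(X)^2\le2\log(M/n)+C$.

### 2.2 Steiner Systems and Steiner Frames

A *Steiner system* $S(2,k,v)$ is a family of $k$-subsets (blocks) of a set of $v$ points such that any two points lie in exactly one block. Each point lies in $r=(v-1)/(k-1)$ blocks, and there are $n=vr/k$ blocks. A *partial parallel class* is a family of disjoint blocks.

Suppose a real Hadamard matrix of order $r+1$ exists, and delete one of its rows. For each point $p$, label the remaining rows by the blocks through $p$, obtaining a matrix $(H^p_{B,h})$. Given any signs $\varepsilon_{p,B}$, put

$$f_{p,h}=r^{-1/2}\sum_{B\ni p}\varepsilon_{p,B}H^p_{B,h}\,e_B\in\mathbb R^n .$$

These $m=v(r+1)$ unit vectors have pairwise inner products $\pm1/r$, and they form a tight frame because the rows of $H^p$ are orthogonal. This is a real *Steiner ETF* [3, 4]. Its redundancy is $k(1+1/r)$.

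Write $y_{p,h}(x)=\sqrt r\,\langle f_{p,h},x\rangle$. Then

$$\operatorname{avg}_h y_{p,h}(x)^2=\sum_{B\ni p}x_B^2,\qquad \sqrt n\operatorname{cm}([F,-F])=\min_{\|x\|^2=v/k}\ \max_{p,h}|y_{p,h}(x)|. \tag{2}$$

For a prime power $q$ we use two classical systems [5]: the lines of the projective space $PG(d,q)$, and the unital $S(2,q+1,q^3+1)$.

A *transversal design* $TD(g,s)$ has $g$ disjoint groups of $s$ points. Each block meets each group once, and two points from different groups lie in exactly one block. It is equivalent to $g-2$ mutually orthogonal Latin squares of order $s$.

**Theorem 2.3 (Wilson [6]).** For all sufficiently large $s$, a $TD(g,s)$ exists whenever $g\le s^{1/17}$.

**Theorem 2.4 (Seberry [7]).** If $t$ is odd and $2^e\ge4t^2$, there is a real Hadamard matrix of order $2^et$.

### 2.3 Two Concentration Inequalities

**Theorem 2.5 (Negative association [8]).** Permute finitely many finite lists of real numbers independently and uniformly. Let $X_i\in[0,R]$ be nondecreasing functions of pairwise disjoint sets of entries. For $0<\delta<1$ and $t>0$,

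$$\mathbb P\Big\{\sum X_i<(1-\delta)\,\mathbb E\sum X_i-Rt/\delta\Big\}\le e^{-t}.$$

Indeed, the $X_i$ are negatively associated by [8]. So $\mathbb E\exp(-\delta\sum X_i/R)\le\exp(-(1-e^{-\delta})\mathbb E\sum X_i/R)$, and Markov's inequality applies.

**Theorem 2.6 (Talagrand [9]).** Let $g\ge0$ be convex and $b$-Lipschitz on $\mathbb R^d$, and let $\varepsilon$ be uniform on $\{\pm1\}^d$. For $t\ge1$,

$$\mathbb P\big\{g(\varepsilon)<(\mathbb Eg(\varepsilon)^2)^{1/2}-Cb\sqrt t\big\}\le e^{-t}.$$

This follows from subgaussian concentration about the median, which also puts the median within $Cb$ of the root mean square.

### 2.4 Previous Work on Equiangular Frames and Coverings

The rate $\sqrt{2\log(m/n)/n}$ is attained by random configurations [1, 2], which are not equiangular. We know of no earlier family of real ETFs for which $\sqrt n\operatorname{cm}([F,-F])$ was shown even to be unbounded.

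Several standard families point the other way. An ETF whose entries all have the same modulus attains equality in (1), as a coordinate vector shows. This includes real harmonic ETFs and the real Kirkman ETFs of Jasper, Mixon and Fickus [10]. Section 4 uses an approximate version of their idea that parallel classes produce flat rows.

Our tools are classical. The constructions in Section 3 are instances of the standard weighting constructions of design theory [5]. Relabelling ingredients independently is a familiar way to obtain many objects with the same parameters; see [11]. The cubic test function in Section 5 comes from the comparison inequalities of Eaton and Pinelis [12, 13]. We also use Maurey's random rounding, Lindeberg's replacement method, and an energy increment argument as in Szemerédi's regularity lemma.

## 3 Existence and construction of the Steiner systems

From now on $q\equiv1\pmod4$ is a sufficiently large prime power, and

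$$k=q+1,\qquad Q=q^2,\qquad \kappa=\log k,\qquad L=\text{the least odd integer}\ge\kappa^{10}.$$

We need systems for which $\log v$ is at most a power of $\log k$ and $r+1$ is the order of a Hadamard matrix.

### 3.1 Inflation

Let $\mathcal D$ be a Steiner system with block size $k$ on a set $V$. For each block $B$, fix $q+1$ pairwise linearly independent linear forms $\phi_{B,p}$ on $\mathbb F_q^2$, indexed by $p\in B$. Choose any permutations $\pi_{B,p}$ of $\mathbb F_q$.

The resulting *inflation* $\mathcal D'$ has point set $(V\times\mathbb F_q)\cup\{\infty\}$. Its blocks are the *vertical* blocks $(\{p\}\times\mathbb F_q)\cup\{\infty\}$ and the blocks

$$(B,z)=\{(p,\pi_{B,p}(\phi_{B,p}(z))):p\in B\},\qquad z\in\mathbb F_q^2 .$$

The values of any two of the forms determine $z$, so $\mathcal D'$ is an $S(2,k,q|V|+1)$.

### 3.2 Reaching a Hadamard Order

Call a positive integer $a$ *realizable* if some $S(2,k,qka+1)$ has a partial parallel class with $(q-1)a$ blocks.

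**Lemma 3.1.** For $i\ge1$, the number $c_i=1+Q+\dots+Q^i$ is realizable.

*Proof.* The space $PG(2i+2,q)$ has $qkc_i+1$ points. Write its underlying vector space as $U\oplus\mathbb F_{q^{2i+1}}$, where $U$ is a two-dimensional $\mathbb F_q$-subspace of that field. The subspaces $\{(u,\beta u):u\in U\}$ give $q^{2i+1}\ge(q-1)c_i$ disjoint lines. ∎

**Lemma 3.2.** Let $a\ge q^{40}$ be realizable, and let $b\le ka$ be zero or realizable. Then $Qa+b$ is realizable.

*Proof.* By Theorem 2.3 there is a $TD(Q+1,ka)$. Keep only $b$ points of its last group. Replace each of these by a class of $qk$ new points, and each point of the other groups by a class of $q$ new points.

On the classes arising from each old block, we place $k$-sets that cover every pair from different classes once and no other pair. There are two cases.

1. There are $Q$ classes of size $q$. Use a unital with a point $o$ deleted, taking the blocks through $o$ as the classes.
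2. There is also a class of size $qk$. Use $PG(3,q)$ with a point $o$ of a plane $\Pi$ deleted. The classes are $\Pi\setminus\{o\}$ and the punctured lines through $o$ outside $\Pi$. The $k$-sets are the lines that avoid $o$ and are not contained in $\Pi$.

The enlarged groups have sizes $qka$ ($Q$ times) and $qkb$. Add one new point. On each nonempty group together with this point, place the given system so that its partial parallel class misses the new point. The result is an $S(2,k,qk(Qa+b)+1)$ with $(q-1)(Qa+b)$ disjoint blocks. ∎

**Theorem 3.3.** There is a realizable $a\ge q^{40}$ with the following property. Put $v_0=qka+1$, $v_{j+1}=qv_j+1$, $v=v_L$ and $r=(v-1)/q$. Then $v\le q^{23L}$, and there is a real Hadamard matrix of order $r+1$.

*Proof.* Let $a_0=Qc_{19}$. By the two lemmas, $a_0$ and $a_0+1=c_{20}$ are realizable. Put

$$A_0=\{a_0,a_0+1\},\qquad A_{j+1}=\{Qa+b:a,b\in A_j\}.$$

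Elements of $A_j$ differ by a factor of at most $2$, so all of them are realizable by induction. Pascal's rule gives

$$A_j=\Big\{(Q+1)^ja_0+\sum_i n_iQ^i:\ n_i\in\mathbb Z,\ 0\le n_i\le\tbinom ji\Big\}.$$

For $L\le i<9L$ we have $\binom{10L}{i}\ge Q$. Thus $A_{10L}$ contains

$$a=(Q+1)^{10L}a_0+Q^Lt\qquad\text{for every integer }0\le t<Q^{8L}.$$

For these values,

$$r+1=q^Lka+(1+q+\dots+q^{L-1})+1\le q^{22L},$$

and hence $v\le q^{23L}$.

Since $L$ is odd and $k\equiv2\pmod4$, the number $(r+1)/2$ is an integer-valued affine function of $t$ with odd slope. We can therefore choose $t$ so that $r+1$ is divisible by a power of two exceeding $q^{16L}/2$. The odd part of $r+1$ is then at most $2q^{6L}$, and Theorem 2.4 applies. ∎

Fix these parameters and a system $\mathcal D_0$ realizing $a$. Put

$$n=vr/k,\qquad m=v(r+1),\qquad \alpha=m/n,\qquad \lambda=\log v. \tag{3}$$

Then $q+1<\alpha<q+2$ and $\kappa^{10}\le L\le\lambda\le\kappa^{12}$. In particular, every fixed power of $\lambda$ is $o(k)$.

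## 4 Minimization of Cosine Measure

**Lemma 4.1.** If a Steiner system has a partial parallel class covering a fraction $\theta>0$ of its points, then each of its real Steiner ETFs satisfies $n\operatorname{cm}([F,-F])^2\le1/\theta$.

*Proof.* Let $x$ be $\theta^{-1/2}$ times the indicator of the class. Then $\|x\|^2=v/k$ and $|y_{p,h}(x)|\le\theta^{-1/2}$. Apply (2). ∎

For fixed block size and $v\to\infty$, every Steiner system has such a class with $\theta\to1$, by the Pippenger–Spencer theorem [14]. So all real Steiner ETFs of fixed block size are asymptotically extremal in (1). This is why we needed to control $v$ in terms of $k$. Even at the sizes (3), the worst case still occurs.

**Theorem 4.2.** For every sufficiently large prime power $q\equiv1\pmod4$, there is a real ETF $F_0$ of size (3) with $n\operatorname{cm}([F_0,-F_0])^2\le1+3/q$.

*Proof.* Let $V_0$ be the point set of $\mathcal D_0$, let $K=\mathbb F_{q^L}$, and let $W$ be the point set of $PG(L-1,q)$. The set $(V_0\times K)\cup W$ has $v$ points.

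On each set $(\{p\}\times K)\cup W$ place a copy of $PG(L,q)$ with $W$ as the hyperplane at infinity, taking the lines inside $W$ only once. For each block $B$ of $\mathcal D_0$, choose distinct $\beta_p\in K$ for $p\in B$, and add the blocks

$$\{(p,s+\beta_pz):p\in B\},\qquad s,z\in K.$$

This is an $S(2,k,v)$. The blocks with $z=0$ above the partial parallel class of $\mathcal D_0$ are disjoint. They cover $q^L(q-1)ka\ge(1-2/q)v$ points. Apply Lemma 4.1. ∎

## 5 The Cosine Measure of Random Steiner Frames

**Theorem 5.1 (Asymptotically maximal twin ETFs).** For every sufficiently large prime power $q\equiv1\pmod4$, there is a real ETF $F$ of size (3) with

$$n\operatorname{cm}([F,-F])^2\ge2\log\alpha-1000\log\log\alpha .$$

Consequently, $\operatorname{cm}([F,-F])$ is at least $1-C\log\log\alpha/\log\alpha$ times the largest cosine measure of any $2m$ unit vectors in $\mathbb R^n$.

The second assertion follows from the first and Theorem 2.2.

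For the first, we inflate $\mathcal D_0$ at random $L$ times. This forces the sums $\sum_{B\ni p}\pm x_B$, with a random point $p$ and fresh signs, to have a nearly Gaussian lower bound on their tails, for every relevant $x$. We then show that one fixed choice of the signs $\varepsilon_{p,B}$ can replace the fresh signs for all these $x$ at once.

### 5.1 Weights and a Test Function

Define $T>0$ by

$$T^2=2\kappa-80\log\lambda,\qquad\text{so that}\qquad e^{-T^2/2}=\lambda^{40}/k .$$

Let $Z$ have the logistic density $\rho(t)=\frac{\lambda^2}{4}\operatorname{sech}^2(\lambda^2t/2)$, and let the $\xi_i$ be uniform signs, all independent. For a finite family $u=(u_i)$ of nonnegative numbers, put

$$S(u)=Z+\sum_i\sqrt{u_i}\,\xi_i,\qquad G(u)=\mathbb E\,(S(u)-T)_+^3 .$$

**Lemma 5.2.** The function $G$ is nondecreasing and convex in each coordinate. Replacing two coordinates by their sum does not increase it. Also $G(u)\le C(1+\|u\|_1)^{3/2}$.

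*Proof.* Let $\psi(t)=(t-T)_+^3$ and $g(s)=\mathbb E\psi(y+\sqrt s\,\xi_1)$. Then

$$g'(s)=\tfrac14\int_{-1}^1\psi''(y+t\sqrt s)\,dt.$$

This is nonnegative and nondecreasing in $s$, because $\psi''$ is nonnegative and convex. Conditioning on the other summands gives the first claim.

For symmetric $X$, we have $\mathbb E\psi(y+X)=\mathbb Eg(X^2)\ge g(\mathbb EX^2)$, which gives the second. The third follows from Khintchine's inequality. ∎

The next lemma is proved in Appendix A.

**Lemma 5.3.** If $\sum u_i\ge1-1/\kappa$ and $\sum u_i^2\le\kappa^{-6}$, then $G(u)\ge c\kappa^{-4}e^{-T^2/2}$.

A *weight* on a Steiner system assigns a number $w_B\ge0$ to each block. Write $w[p]=(w_B)_{B\ni p}$, and call $\ell_w(p)=\sum_{B\ni p}w_B$ the *load* at $p$. Define

$$\Psi(w)=\operatorname{avg}_pG(w[p]),\qquad M_j(w)=\operatorname{avg}_p\ell_w(p)^j\quad(j=1,2),\qquad \Delta(w)=\operatorname{avg}_p\sum_{B\ni p}w_B^2 .$$

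Let $\tau=\lambda^{-24}$. For a system with block size $k$ on $v'\le v$ points, let $\mathcal N$ be the set of weights with values in $\tau\mathbb Z$ and total mass at most $2\lambda v'/k$. Such a weight is a multiset of at most $2\lambda^{25}v'/k$ blocks, and there are fewer than $v^2$ blocks. Hence

$$\log|\mathcal N|\le4\lambda^{26}v'/k. \tag{4}$$

**Lemma 5.4 (Rounding).** On such a system, let $w$ have all loads at most $\lambda$. Round each entry independently to an adjacent multiple of $\tau$, without bias, obtaining $w'$. With probability at least $1-v^{-10}$, the following hold at every point $p$:

1. $|\ell_{w'}(p)-\ell_w(p)|\le\lambda^{-10}$;
2. the densities of $S(w'[p])$ and $S(w[p])$ are everywhere within a factor $\exp(\lambda^{-2})$ of each other.

The proof is in Appendix B. We call such a $w'$ a *good rounding*. It belongs to $\mathcal N$ and vanishes wherever $w$ does.

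### 5.2 Choosing the Steiner System

A weight $w$ on an inflation of $\mathcal D$ induces the weight $\bar w_B=q^{-1}\sum_zw_{(B,z)}$ on $\mathcal D$. The load of $\bar w$ at $p$ is the average over $s\in\mathbb F_q$ of the nonvertical load of $w$ at $(p,s)$. So passing to $\bar w$ does not increase the maximum load.

**Lemma 5.5.** Let $\mathcal D$ have block size $k$ and point set $V$, where $|V|\ge v_0$ and $v'=q|V|+1\le v$. There is an inflation of $\mathcal D$ on which every weight $w$ with loads at most $\lambda$ satisfies

$$\Psi(w)\ge(1-2\lambda^{-2})\Psi(\bar w)-\lambda^{37}/k, \tag{5}$$

$$M_2(w)\ge M_2(\bar w)+\tfrac12\Delta(w)-1/\lambda. \tag{6}$$

*Proof.* Choose the permutations independently and uniformly. The index set of the new blocks does not depend on them, and neither do $\mathcal N$, $\bar w$ or $\Delta(w)$.

**Step 1: expectations for a fixed weight.** Fix $w\in\mathcal N$ and put

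$$u_{B,p}(s)=\sum_{z:\ \phi_{B,p}(z)=s}w_{(B,z)} .$$

Assume that all these numbers, all loads of $\bar w$, and the load of $w$ at $\infty$ are at most $2\lambda$. These conditions do not involve the permutations. They hold whenever $w$ has loads at most $2\lambda$ in some inflation.

The family $U_{p,s}=\big(u_{B,p}(\pi_{B,p}^{-1}(s))\big)_{B\ni p}$ has independent coordinates with means $\bar w_B$. It arises from $w[(p,s)]$ by dropping the vertical block and merging coordinates. By Lemma 5.2,

$$G(w[(p,s)])\ge X_{p,s}:=G(U_{p,s}),\qquad \ell_w(p,s)^2\ge Y_{p,s}:=\|U_{p,s}\|_1^2 .$$

Jensen's inequality in each coordinate gives $\operatorname{avg}_{p,s}\mathbb EX_{p,s}\ge\Psi(\bar w)$.

Two distinct elements of $\mathbb F_q^2$ agree under exactly one of the forms $\phi_{B,p}$. Therefore

$$\sum_{p\in B}\sum_su_{B,p}(s)^2=(q\bar w_B)^2+q\sum_zw_{(B,z)}^2 .$$

Taking variances over uniform $s$, this says that

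$$\sum_{p\in B}\operatorname{Var}u_{B,p}=\sum_zw_{(B,z)}^2-\bar w_B^2 .$$

It follows that

$$\operatorname{avg}_{p,s}\mathbb EY_{p,s}=M_2(\bar w)+\frac1{|V|}\sum_{B,z}w_{(B,z)}^2-\frac{\Delta(\bar w)}k\ \ge\ M_2(\bar w)+\frac{\Delta(w)}2-\frac{8\lambda^2}k .$$

Here we used that $\Delta(\bar w)\le4\lambda^2$ and that the squared vertical weights sum to at most $4\lambda^2$.

**Step 2: concentration.** The coordinates of $U_{p,s}$ lie in $[0,2\lambda]$, and their means sum to at most $2\lambda$. So $\mathbb E\exp(\|U_{p,s}\|_1/(2\lambda))\le e^{e-1}$. Both $X_{p,s}$ and $Y_{p,s}$ are at most $C(1+\|U_{p,s}\|_1)^2$. Truncating them at $R=\lambda^6$ thus lowers each expectation by at most $1/k$.

Apply Theorem 2.5 to each of the two truncated families, with $\delta=\lambda^{-4}$ and $t=5\lambda^{26}v'/k$. With probability at least $1-2e^{-t}$,

$$\begin{aligned}\Psi(w)&\ge(1-2\lambda^{-4})\Psi(\bar w)-6\lambda^{36}/k,\\ M_2(w)&\ge(1-2\lambda^{-4})\big(M_2(\bar w)+\tfrac12\Delta(w)\big)-6\lambda^{36}/k.\end{aligned} \tag{7}$$

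By (4), $2|\mathcal N|e^{-t}<1$. We may therefore fix an inflation on which (7) holds for every $w\in\mathcal N$ with loads at most $2\lambda$.

**Step 3: arbitrary weights.** Let $w$ have loads at most $\lambda$, and round it at random. A good rounding $w'$ satisfies (7), and also

$$\Psi(w')\le e^{\lambda^{-2}}\Psi(w),\qquad M_2(w')\le M_2(w)+3\lambda^{-9}.$$

The quantities $\Psi(\overline{w'})$, $M_2(\overline{w'})$ and $\Delta(w')$ are convex in each entry of $w'$. They are always at most $Cv^2$, since the loads of $w'$ never exceed $v$. By Jensen's inequality, their expectations restricted to the good event are at least their values at $w$, minus $v^{-7}$.

Now integrate (7) for $w'$ over the good event. This gives (5). It also gives (6), because $M_2(\bar w)$ and $\Delta(w)$ are at most $\lambda^2$. ∎

Apply Lemma 5.5 repeatedly, starting from $\mathcal D_0$, to obtain $\mathcal D_1,\dots,\mathcal D_L$. The last system is an $S(2,k,v)$.

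**Theorem 5.6.** Every weight $w$ on $\mathcal D_L$ with loads at most $2\kappa$ and $1-1/k\le M_1(w)\le1$ satisfies $\Psi(w)\ge\lambda^{38}/k$.

*Proof.* Put $w^L=w$ and $w^{j-1}=\overline{w^j}$. All these weights have loads at most $2\kappa$. The vertical blocks have total weight equal to the load at $\infty$, so

$$M_1(w^{j-1})\ge M_1(w^j)-\frac{2\kappa k}{qv_0}.$$

Hence $M_1(w^j)\ge1-2/k$ for every $j$.

Summing (6) over the levels gives

$$\frac12\sum_{j=1}^L\Delta(w^j)\le M_2(w)+\frac L\lambda\le2\kappa+1 .$$

So some level $j$ has $\Delta(w^j)\le5\kappa^{-9}$.

At this level, a fraction at least $1/(3\kappa^2)$ of the points have load at least $1-1/\kappa$, by the bounds on the mean and maximum load. By Markov's inequality, a fraction at most $5\kappa^{-3}$ have $\sum_{B\ni p}(w_B^j)^2>\kappa^{-6}$. Thus Lemma 5.3 applies at a fraction at least $1/(4\kappa^2)$ of the points, and

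$$\Psi(w^j)\ge c\kappa^{-6}\lambda^{40}/k\ge\lambda^{39}/k .$$

Applying (5) at most $L\le\lambda$ times gives

$$\Psi(w)\ge(1-2/\lambda)\lambda^{39}/k-\lambda^{38}/k\ge\lambda^{38}/k. \qquad∎$$

### 5.3 Choosing the Signs

For $x\in\mathbb R^n$, write $x^2$ for the weight $(x_B^2)$. Let $\Gamma=v^{-2}\mathbb Z^n$.

**Theorem 5.7.** The signs $\varepsilon_{p,B}$ on $\mathcal D_L$ can be chosen so that every $x\in\Gamma$ with $\|x\|^2\le v/k$ and $\max_{p,h}|y_{p,h}(x)|\le T-1/\lambda$ satisfies $\Psi(x^2)\le\lambda^{33}/k$.

*Proof.* For a vector $z$ and a weight $u$, define

$$N(z,u)=\Big(\operatorname{avg}_{p,h}\mathbb E\big(y_{p,h}(z)+S(u[p])-T\big)_+^2\Big)^{1/2}.$$

The expectation is over $S$ only. Thus $z$ carries the signs of the frame, while $u$ carries fresh signs.

**Step 1: one range of magnitudes.** For $i\ge0$, a *triple of level $i$* consists of $z,z'\in\Gamma$ and $u\in\mathcal N$, with pairwise disjoint supports, such that

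$$\|z\|_\infty^2\le\lambda,\qquad \|z'\|_\infty^2\le2^{-i}\lambda,\qquad |\operatorname{supp}z|+|\operatorname{supp}z'|\le\frac{2^{i+1}v}{k\lambda}.$$

Each nonzero entry of $z$ or $z'$, with its position, can be specified in fewer than $v^5$ ways. By (4), there are at most $\exp(5\cdot2^i\lambda^{26}v/k)$ triples of level $i$.

Choose the signs independently and uniformly. Fix a triple, and condition on all $\varepsilon_{p,B}$ with $B\notin\operatorname{supp}z'$. As a function of the remaining signs, $N(z+z',u)$ is convex. By orthogonality of the rows of $H^p$, it is $\sqrt{2^{-i}\lambda/v}$-Lipschitz. Its root mean square is exactly $N(z,z'^2+u)$.

Apply Theorem 2.6 with $t=6\cdot2^i\lambda^{26}v/k$. The failure probabilities sum to less than $1$ over all triples of all levels. So we can fix signs for which every triple satisfies

$$N(z,z'^2+u)\le N(z+z',u)+\eta,\qquad \eta=\lambda^{14}/\sqrt k . \tag{8}$$

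**Step 2: replacing all the signs.** Let $x$ be as in the statement. By (2), the loads of $x^2$ are at most $T^2\le\lambda$. With $J=\lceil6\lambda\rceil$, the sets

$$I_i=\{B:2^{-i-1}\lambda<x_B^2\le2^{-i}\lambda\},\qquad 0\le i<J,$$

partition the support of $x$. Let $z_i$ be the restriction of $x$ to $I_0\cup\dots\cup I_{i-1}$, and put $N_i=N(z_i,(x-z_i)^2)$.

Let $u'$ be a good rounding of $u=(x-z_{i+1})^2$. Since $\|x\|^2\le v/k$, the triple $(z_i,z_{i+1}-z_i,u')$ has level $i$. By Lemma 5.4, exchanging $u'$ and $u$ changes each of the two values of $N$ in (8) by a factor of at most $\exp(\lambda^{-2}/2)$. Hence

$$N_i\le e^{\lambda^{-2}}(N_{i+1}+\eta).$$

The hypothesis on $y_{p,h}(x)$ gives $N_J^2\le\mathbb E(Z-1/\lambda)_+^2\le e^{-\lambda}$. Iterating, we get $N_0\le7\lambda\eta$.

**Step 3: from squares to cubes.** For $S=S(x^2[p])$,

$$(S-T)_+^3\le\lambda^2(S-T)_+^2+S^3\mathbf 1_{\{S>\lambda^2\}}.$$

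Since $\mathbb Ee^S\le2e^{\lambda/2}$, the last term has expectation at most $1/k$. Therefore $\Psi(x^2)\le\lambda^2N_0^2+1/k\le\lambda^{33}/k$. ∎

### 5.4 Proof of Theorem 5.1

Let $F$ be the Steiner ETF on $\mathcal D_L$ with the signs from Theorem 5.7. Suppose that $\sqrt n\operatorname{cm}([F,-F])\le T-2/\lambda$. By (2), some $x$ with $\|x\|^2=v/k$ has $\max|y_{p,h}(x)|\le T-2/\lambda$.

Round its entries toward zero into $\Gamma$. This changes each $y_{p,h}(x)$, and also $\|x\|$, by at most $1/v$. Theorem 5.7 applies to the rounded vector and gives $\Psi(x^2)\le\lambda^{33}/k$.

By (2), the weight $x^2$ has loads at most $T^2\le2\kappa$. Also $M_1(x^2)=k\|x\|^2/v\in[1-1/k,1]$. So Theorem 5.6 gives $\Psi(x^2)\ge\lambda^{38}/k$, a contradiction.

Using $\lambda\le\kappa^{12}$ and $k<\alpha<k+1$, we conclude that

$$n\operatorname{cm}([F,-F])^2>(T-2/\lambda)^2\ge2\kappa-960\log\kappa-1\ge2\log\alpha-1000\log\log\alpha. \qquad∎$$

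## Appendix A. Proof of Lemma 5.3

By monotonicity we may scale $u$ down so that $\sum u_i=1-1/\kappa$. Let $W=\sum\sqrt{u_i}\,\xi_i$ and $I=[T+1/\kappa,\,T+2/\kappa]$. Jensen's inequality in $Z$ gives $G(u)\ge\kappa^{-3}\,\mathbb P\{W\in I\}$.

Tilt the law of the signs by $e^{TW}$. The summands stay independent and are bounded by $\kappa^{-3/2}$. Since $T^2\le2\kappa$, the tilted mean and variance of $W$ are

$$\sum\sqrt{u_i}\tanh(T\sqrt{u_i})=T+o(1),\qquad \sum u_i\operatorname{sech}^2(T\sqrt{u_i})=1+o(1).$$

The Berry–Esseen error is $O(\kappa^{-3/2})$, so $I$ has tilted probability at least $c/\kappa$.

The inequality $\log\cosh t\ge t^2/2-t^4/12$ gives $\log\mathbb Ee^{TW}\ge T^2/2-2$. Undoing the tilt,

$$\mathbb P\{W\in I\}\ge\frac c\kappa\exp\big(T^2/2-2-T(T+2/\kappa)\big)\ge\frac{c}{e^3\kappa}\,e^{-T^2/2}. \qquad∎$$

## Appendix B. Proof of Lemma 5.4

Call a block *light* if $w_B\le\lambda^{-12}$, and *heavy* otherwise.

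Each rounding error has modulus at most $\tau$ and variance at most $\tau w_B$. By Bernstein's inequality, the errors of the light blocks through a given point sum to more than $\lambda^{-10}/2$ in modulus with probability at most $2e^{-\lambda^3/12}\le v^{-11}$. Assume that this happens at no point.

At most $\lambda^{13}$ heavy blocks pass through a point. Their errors sum to at most $\lambda^{-11}$ in modulus, which proves the first assertion.

For the second, the standard logistic density $\rho_0\in(0,1/4]$ satisfies

$$|\rho_0'|\le\rho_0,\qquad \rho_0''=\rho_0(1-6\rho_0),\qquad \rho_0^{(4)}=\rho_0(1-30\rho_0+120\rho_0^2).$$

So every convolution $g$ of $\rho$ with a probability measure satisfies

$$|g^{(j)}|\le\lambda^{2j}g\qquad(j=1,2,4). \tag{9}$$

Fix $p$. We pass from $S(w[p])$ to $S(w'[p])$ by three kinds of change.

*Heavy blocks.* Each coefficient $\sqrt{w_B}$ changes by at most $\tau/\sqrt{w_B}\le\lambda^{-18}$. The heavy part of the sum therefore moves by at most $\lambda^{-5}$. By (9), the density changes by a factor of at most $\exp(\lambda^{-3})$.

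*Light blocks.* Let $s\le2\lambda^{-12}$, and let $\zeta$ be either a uniform sign or a standard Gaussian. In both cases, Taylor's formula and (9) give

$$\mathbb Eg(y+\sqrt s\,\zeta)=g(y)+\tfrac s2g''(y)+O\big(\lambda^8s^2g(y)\big),\qquad \tfrac s2|g''|\le\lambda^{-8}g .$$

Replacing one light sign by a Gaussian thus changes the density by a factor $\exp(O(\lambda^8s^2))$. For both $w$ and $w'$, the squared light weights through $p$ sum to at most $4\lambda^{-11}$. Replacing all light signs in both sums costs a factor $\exp(O(\lambda^{-3}))$.

*Gaussian variance.* The two resulting Gaussian parts have variances differing by at most $\lambda^{-10}$. By the heat equation and (9), this costs a factor of at most $\exp(\lambda^{-6})$.

The product of these factors is at most $\exp(\lambda^{-2})$ for large $q$. ∎
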